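# Quantum association rules mining in one pass over classical data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Association rules mining (ARM) searches a transaction database for frequent itemsets and for the rules that connect them. Existing quantum algorithms for ARM read the database in superposition. In this paper we remove this requirement for two mining tasks. The transactions are classical, are drawn independently from an unknown distribution, and are seen once by a miner with $S$ qubits, where $S$ is at least polylogarithmic. Among $M_c$ candidates, a rule without counterexamples is found from $\tilde O(\sqrt{M_c/S}/\epsilon)$ transactions, if the other rules have counterexamples at rate at least $\epsilon$. An itemset whose support exceeds a known baseline by $\epsilon$ is found from $\tilde O((M_c/S)^{2/3}/\epsilon^2)$ transactions, if the other supports stay close to their baselines. For families of candidates that can vary independently, both bounds are optimal up to logarithmic factors, whereas the classical exponent of $M_c/S$ is $1$. Consequently, on streams of suitable length, polylogarithmically many qubits solve mining problems that require polynomially many bits. This separation uses no database oracle and no complexity assumption.

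## I. Introduction

Quantum search [1] and amplitude estimation [2] save a quadratic factor in many tasks, provided that the input can be queried in superposition. For a large classical data set, such queries are usually delegated to a quantum random access memory [3] as large as the data. It is therefore important to know which quantum advantages in data mining survive without this device.

Association rules mining (ARM) [4] is a natural test case. Yu, Gao, Wang and Wen [5] showed how to find the $M_f$ frequent $k$-itemsets among $M_c$ candidates, to accuracy $\epsilon$, with $O(k\sqrt{M_cM_f}/\epsilon)$ calls to a database oracle. Later quantum miners [6,7] also access the data coherently.

If the transactions simply pass by once, the relevant resources are the memory $S$ and the number of transactions. A classical miner can watch about $S$ candidates at a time, so it needs about $M_c/S$ batches of transactions. For independent candidates this is optimal [8,9]. Related bounds are known for correlated pairs and other planted structures [10,11].

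Quantum memory gives exponential savings for certain streaming problems [12–14], including some with random data or random order [15–17]. These results do not settle the present question. Le Gall [12] runs quantum search on a stream, but that stream repeats the same input many times. Oracle sketching [17] builds queries from independent samples, but its sample cost is quadratic in the number of queries, which cancels the gain of quantum search. There is also negative evidence: a faulty oracle destroys that gain [18], and strong memory–sample lower bounds for parity learning persist with quantum memory [19].

In this paper we show that quantum memory nevertheless changes the trade-off. For rules of confidence $1$, the factor $M_c/S$ becomes $(M_c/S)^{1/2}$. With polylogarithmic memory, all such rules are listed from $\tilde O(\sqrt{M_cM_f}/\epsilon)$ transactions, where $M_f$ bounds the number of rules whose counterexample rate is below $\epsilon$. This has the form of the bound in [5], with classical transactions in place of oracle calls. For a frequent itemset that stands out from a known baseline, the factor becomes $(M_c/S)^{2/3}$. We prove matching quantum lower bounds for finding one candidate among independent ones. To our knowledge, no quantum advantage was known for either task in this model.

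The algorithms keep a real counter for every candidate and store it as the amplitude of a coherent state. The number of qubits then depends on the sum of the squared counters, and only logarithmically on how many counters there are. This compression is due to Arrazola and Lütkenhaus [20], who used it for fingerprinting. What we exploit is that any set of these counters can be reset, damped or incremented without disturbing the others. Data that have passed never need to be uncomputed. Wrong candidates are continually drained, while the amplitude of a right one builds up, much as in wave analogs of quantum search [21].

Section II reviews ARM and fixes the model. Section III constructs the counters, presents the algorithm and analyzes its complexity. Section IV concludes, and the Appendix proves the lower bounds.

## II. Review of ARM and the one-pass model

A transaction is a subset of the items $\mathcal I=\{I_0,\dots,I_{M-1}\}$. We assume that the transactions $T_1,\dots,T_N$ are independent samples from an unknown distribution, in which the items may be arbitrarily correlated. The support of an itemset $X$ is $\mathrm{supp}(X)=\Pr[X\subseteq T]$. The confidence of a rule $A\Rightarrow B$ is $\mathrm{conf}(A\Rightarrow B)=\mathrm{supp}(A\cup B)/\mathrm{supp}(A)$.

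A *one-pass miner* keeps $S$ qubits, or $S$ bits if it is classical. When $T_t$ arrives, the miner applies to its memory an operation that depends on $t$ and $T_t$. The transaction is then lost. The miner may print candidates, possibly with repetitions, on a write-only tape, and it must succeed with probability at least $2/3$. The family of $M_c$ candidates is fixed in advance, for example as all rules or itemsets of a given size.

We count memory and transactions, and do not analyze gate counts. Counting temporary workspace would change $S$ by a constant factor, since every channel on $S$ qubits has a unitary dilation on $3S$ qubits. Throughout, $0<\epsilon\le 1/8$.

A *counterexample* to $A\Rightarrow B$ is a transaction that contains $A$ but not $B$. Counterexamples occur at rate $p=\mathrm{supp}(A)\,(1-\mathrm{conf}(A\Rightarrow B))$.

**Problem 1 (confident rules).** The candidates are rules with counterexample rates $p_j$. We are given $\delta\in[0,\epsilon]$ and a bound $M_f\in[1,M_c]$ on the number of candidates with $p_j<\delta+\epsilon$. Print every candidate with $p_j\le\delta$, and none with $p_j\ge\delta+\epsilon$.

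The case $\delta=0$ asks for the rules of confidence $1$. Rules with very rare antecedents have small $p_j$, so they count towards $M_f$.

**Problem 2 (frequent itemsets above a baseline).** The candidates are itemsets $X_j$. We are given baselines $s_j\in[0,1]$ and a number $F\in[1,M_c]$ such that

$$\sum_j\big(\mathrm{supp}(X_j)-s_j\big)^4\le F\epsilon^4. \tag{1}$$

Print every candidate with support at least $s_j+\epsilon$, and none with support at most $s_j+\epsilon/2$.

The hide-and-seek problem of [8] and the detection of one correlated pair [10] are instances with $F=1$. Condition (1) also allows every other support to deviate by $\epsilon M_c^{-1/4}$ while $F$ stays constant.

In both problems, we call a candidate *wanted* if it must be printed. We write $y_j(T)\in\{0,1\}$ for the indicator that $T$ is a counterexample to rule $j$, or that $T$ contains $X_j$. A family is *free* if every vector in $\{0,1\}^{M_c}$ equals $(y_j(T))_j$ for some $T$. The rules $I_0\Rightarrow I_j$ form a free family, and so do pairwise disjoint itemsets. Only the lower bounds use freeness.

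## III. Quantum algorithm for one-pass ARM

Put $q=\lceil C_0\ln(M_c/\epsilon)\rceil$ for a large constant $C_0$. The letter $C$ denotes absolute constants, and $\tilde O$ and $\tilde\Omega$ hide powers of $q$. For the algorithms we assume $Cq^2\le S\le M_c$.

### A. Constructing the counters by using coherent states

For $\alpha\in\mathbb R^d$, the coherent state of $d$ modes is

$$|\alpha\rangle=\bigotimes_{i=1}^d\Big(e^{-\alpha_i^2/2}\sum_{l\ge0}\frac{\alpha_i^l}{\sqrt{l!}}\,|l\rangle\Big).$$

These states span a dense subspace and satisfy $\langle\alpha|\alpha'\rangle=e^{-\|\alpha-\alpha'\|^2/2}$. Measuring the photon numbers $l$ gives independent Poisson variables with means $\alpha_i^2$.

**Lemma 1.** Let matrices $U_t$ with $\|U_t\|\le1$ and vectors $b_t$ arrive one at a time. Define

$$\alpha_0=0,\qquad \alpha_t=U_t\alpha_{t-1}+b_t\qquad(1\le t\le L). \tag{2}$$

For every integer $m$, there is a one-pass algorithm with $\lceil m\log_2(d+1)\rceil$ qubits that outputs a multiset of at most $m$ indices and has the following property. If $\|\alpha_t\|^2\le m/6$ for all $t$, then the multiplicities are within total variation distance $3L\,2^{-m/2}$ of independent Poisson variables with means $\alpha_{L,i}^2$.

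*Proof.* Put $U_t'=(I-U_t^{\mathsf T}U_t)^{1/2}$. Since $\|U_tv\|^2+\|U_t'v\|^2=\|v\|^2$, the map

$$|\alpha\rangle\mapsto|U_t\alpha+b_t\rangle\otimes|U_t'\alpha\rangle$$

preserves inner products and extends to an isometry. Discarding the second factor gives a channel $\mathcal N_t$ that sends the pure state $|\alpha\rangle$ to the pure state $|U_t\alpha+b_t\rangle$.

The subspace with at most $m$ photons has dimension at most $(d+1)^m$. Let $\mathcal P$ be the channel that tests membership in this subspace and resets to the vacuum on failure. The algorithm starts in the vacuum, applies $\mathcal P\mathcal N_t$ at step $t$, and finally measures the photon numbers. Each $\mathcal P\mathcal N_t$ is a channel on the small subspace.

The total photon number of $|\alpha_t\rangle$ is Poisson with mean at most $m/6$. It exceeds $m$ with probability at most $(e/6)^m\le2^{-m}$. Hence $\mathcal P$ moves $|\alpha_t\rangle\langle\alpha_t|$ by at most $3\cdot2^{-m/2}$ in trace norm. Channels do not increase trace distance, so these errors add over the $L$ steps. ∎

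### B. Algorithm

We give each candidate $j$ a counter $\alpha_j$ with at most three real coordinates. It starts at zero and is updated by

$$\alpha_j\leftarrow U_j(y)\,\alpha_j+b_j(y),\qquad y=y_j(T_t),\quad \|U_j(y)\|\le1 .$$

Together the counters form a block diagonal instance of (2). We say that they have *length* $L$ and *energy* $H$ if, over $L$ transactions:

- (a) each wanted candidate ends with $\|\alpha_j\|\ge1$ with probability at least $1/2$;
- (b) $\sum_j\max_{t\le L}\|\alpha_{j,t}\|^2\le H$, except with probability $M_cLe^{-q}$.

For rules, it suffices to record the time since the last counterexample.

**Lemma 2.** For Problem 1 and any $L$ with $L\delta\le1/2$, there are counters of length $L$ and energy $H=M_f+4q^2M_c/(\epsilon L)^2$.

*Proof.* Use the scalar update

$$\alpha_j\leftarrow(1-y)\,\alpha_j+1/L. \tag{3}$$

A wanted rule meets no counterexample with probability at least $1-L\delta\ge 1/2$, and then it ends at $1$. No counter ever exceeds $1$. If $p_j\ge\epsilon$, a given run of $\lceil q/\epsilon\rceil$ transactions avoids counterexamples with probability at most $e^{-q}$. By a union bound, all these counters stay below $2q/(\epsilon L)$. At most $M_f$ other candidates remain. ∎

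This update is useless for Problem 2, because a frequent itemset is also absent from many transactions. Instead we use three coordinates, of which only the middle one is strongly damped. Fix $L$ such that $R:=L\epsilon^2\ge10^4q$, and set

$$\eta=\frac1{100\sqrt{qL}},\qquad \lambda=1-2\eta^2,\qquad \beta=\frac2{\epsilon L}.$$

With $g=y-s_j$ and $e_1=(1,0,0)^{\mathsf T}$, the update is

$$\alpha_j\leftarrow\lambda\big(I+\eta\,\Omega(g)\big)\alpha_j+\beta g\,e_1,\qquad
\Omega(g)=\begin{pmatrix}0&-\epsilon&0\\ \epsilon&-\epsilon&-g\\0&g&0\end{pmatrix}. \tag{4}$$

We have $\Omega+\Omega^{\mathsf T}\preceq0$ and $\|\Omega\|\le2$. The update matrix therefore has squared norm at most $\lambda^2(1+4\eta^2)\le1$.

The averaged dynamics has one direction that escapes the damping, as in coherent population trapping in a three-level atom [22]. For a candidate at its baseline, this direction is orthogonal to $e_1$, so the injected noise drains away. For a wanted candidate, it overlaps $e_1$ and collects the signal.

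**Lemma 3.** For Problem 2, the counters (4) have length $L$ and energy $H=Cq^2(F+M_cR^{-3/2})$.

*Proof.* Fix a candidate, write $\mathbb Eg=\mu\epsilon$, and put $\bar U=\lambda(I+\eta\,\Omega(\mu\epsilon))$.

*The mean.* Let $\omega=\sqrt{1+\mu^2}$. The unit vector $u=(\mu,0,1)^{\mathsf T}/\omega$ is annihilated by $\Omega(\mu\epsilon)$ and by its transpose. In the orthonormal basis $(1,0,-\mu)^{\mathsf T}/\omega$, $(0,1,0)^{\mathsf T}$ of $u^\perp$, the matrix $\Omega(\mu\epsilon)$ is

$$\epsilon\begin{pmatrix}0&-\omega\\ \omega&-1\end{pmatrix}.$$

Its eigenvalues are $\epsilon\zeta$, where $\zeta=-\frac12\pm i\sqrt{\omega^2-1/4}$. They are distinct throughout the compact range $|\mu|\le1$, so the eigenbasis has bounded condition number there. In that range,

$$|1+\eta\epsilon\zeta|^2=1-\eta\epsilon+(\eta\epsilon\omega)^2\le1-\eta\epsilon/2 .$$

Since $|u^{\mathsf T}e_1|\le|\mu|$, we obtain

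$$\|\bar U^te_1\|\le|\mu|+Ce^{-\eta\epsilon t/4}\qquad(|\mu|\le1). \tag{5}$$

For every $\mu$, the mean of the counter is $\bar\alpha_t=\beta\mu\epsilon\sum_{i<t}\bar U^ie_1$.

*The fluctuations.* Let $\Omega'=d\Omega/dg$, which has norm $1$. Unrolling (4) gives

$$\alpha_t-\bar\alpha_t=\sum_{i=1}^t(g_i-\mu\epsilon)\,\bar U^{t-i}\big(\lambda\eta\,\Omega'\alpha_{i-1}+\beta e_1\big).$$

The terms are martingale differences, and $|g_i-\mu\epsilon|\le1$. For $q\ge2$, real martingale differences satisfy $\|\sum\xi_i\|_q^2\le(q-1)\sum\|\xi_i\|_q^2$ [23]. Define

$$a=\max_{t\le L}\|\bar\alpha_t\|,\qquad f=\max_{t\le L}\big(\mathbb E\|\alpha_t-\bar\alpha_t\|^q\big)^{1/q},\qquad \Sigma=\sum_{i<L}\|\bar U^ie_1\|^2 .$$

Applying the martingale inequality to each of the three coordinates gives $f\le\sqrt{3q}\,\big(\eta\sqrt L\,(a+f)+\beta\sqrt\Sigma\big)$. By the choice of $\eta$,

$$f\le a/50+2\beta\sqrt{q\Sigma}. \tag{6}$$

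Markov's inequality and a union bound show that, except with probability $M_cLe^{-q}$, every candidate satisfies $\|\alpha_t-\bar\alpha_t\|\le ef$ at all times. Assume this from now on.

*The case $|\mu|\ge1$.* Here $a\le2|\mu|$ and $\Sigma\le L$. Then (6) gives $f\le|\mu|/25+4\sqrt{q/R}\le0.08|\mu|$. Moreover,

$$|u^{\mathsf T}\bar\alpha_L|\ge2|\mu|\,\lambda^L\,\frac{|\mu|}{\omega}\ge1.39|\mu| .$$

Thus $\|\alpha_L\|\ge1$, which proves (a). Also $\|\alpha_t\|^2\le9\mu^4$ for all $t$.

*The case $|\mu|<1$.* Since $1/(\eta\epsilon L)=100\sqrt{q/R}$, Eq. (5) yields

$$a\le2\mu^2+C|\mu|\sqrt{q/R},\qquad \beta^2\Sigma\le C\big(\mu^2/R+\sqrt q\,R^{-3/2}\big).$$

Using (6) and $\mu^2/R\le\mu^4+R^{-2}$, we get $\|\alpha_t\|^2\le(a+ef)^2\le Cq^2(\mu^4+R^{-3/2})$.

Summing over the candidates and using $\sum_j\mu_j^4\le F$ proves (b). ∎

Either type of counter is used in the following procedure.

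**Algorithm.** Set $m=\lfloor S/(Cq)\rfloor\ge q$ and $\theta=\min\{1,m/(6H)\}$. Repeat the following steps $\lceil4q/\theta\rceil$ times.

1. Prepare the vacuum.
2. Read $L$ transactions and update the counters by Lemma 1, with every $b_j$ multiplied by $\sqrt\theta$.
3. Measure the photon numbers. Keep the at most $m$ candidates whose modes are occupied.
4. Estimate their rates classically on $V$ new transactions. In Problem 1, take $V=Cq/\epsilon$ and print the rules with empirical rate at most $\delta+\epsilon/2$. In Problem 2, take $V=Cq/\epsilon^2$ and print the itemsets with empirical support at least $s_j+3\epsilon/4$.

### C. Complexity analysis

**Theorem 1.** For every family of candidate rules, every distribution of transactions and $Cq^2\le S\le M_c$, a one-pass miner with $S$ qubits solves Problem 1 with

$$N=\tilde O\!\left(\frac{\sqrt{M_c(M_f+S)}}{S\,\epsilon}+\frac{\delta\,M_c}{S\,\epsilon^2}\right).$$

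**Theorem 2.** For every family of candidate itemsets, every distribution satisfying (1) and $Cq^2\le S\le M_c$, a one-pass miner with $S$ qubits solves Problem 2 with

$$N=\tilde O\!\left(\frac{M_c^{2/3}(F+S)^{1/3}}{S\,\epsilon^2}\right).$$

*Proof of Theorems 1 and 2.* The quantum state and the classical counters of step 4 occupy $O(mq)$ qubits, which is at most $S$. Scaling the vectors $b_j$ scales every counter by $\sqrt\theta$. By (b), the hypothesis of Lemma 1 then holds except with probability $M_cLe^{-q}$.

With exact Poisson sampling, (a) shows that a wanted candidate is kept in a given round with probability at least $(1-e^{-\theta})/2\ge\theta/4$. It is missed in all rounds with probability at most $e^{-q}$. Each actual round is within total variation distance $M_cLe^{-q}+3L2^{-q/2}$ of an exact one. By the Chernoff bound, each decision in step 4 is wrong with probability at most $e^{-q}$.

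For the parameters below, $L$ and the number of rounds are bounded by fixed polynomials in $M_c/\epsilon$ and $q$. The total error is therefore below $1/3$ when $C_0$ is large. The number of transactions is

$$N=\tilde O\big((L+V)(1+H/S)\big). \tag{7}$$

For Theorem 1, use Lemma 2 with

$$L=\min\Big\{\big\lceil\epsilon^{-1}\sqrt{M_c/(M_f+S)}\,\big\rceil,\ \lfloor1/(2\delta)\rfloor\Big\},$$

omitting the second entry if $\delta=0$. Then $V=\tilde O(L)$, and (7) becomes $\tilde O\big(L(M_f+S)/S+M_c/(\epsilon^2LS)\big)$. This is the stated bound.

For Theorem 2, use Lemma 3 with $L=\big\lceil\epsilon^{-2}\big(10^4q+(M_c/(F+S))^{2/3}\big)\big\rceil$. Then $H=\tilde O(F+S)$ and $V=\tilde O(L)$, and (7) gives the result. ∎

Neither exponent can be improved, and neither can be reached classically.

**Theorem 3.** Let the candidate family be free and let $1\le S\le M_c/C$.

(i) For Problem 1 with $\delta=0$ and $M_f=1$, every quantum one-pass miner needs $N=\Omega(\sqrt{M_c/S}/\epsilon)$. Every classical one needs $N=\Omega(M_c/(S\epsilon))$.

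(ii) For Problem 2 with $s_j=1/2$ and $F=1$, every quantum one-pass miner needs $N=\Omega\big((M_c/S)^{2/3}/(\epsilon^2\log M_c)\big)$. Every classical one needs $N=\Omega\big(M_c/(S\epsilon^2\log M_c)\big)$.

The proof is in the Appendix. The classical bounds are of a known type [8,9], and we include their short derivation for completeness. They are attained, up to logarithms, by running step 4 on $m$ candidates at a time. Table I summarizes the comparison.

**Table I.** Optimal number of transactions for free families, up to logarithmic factors, when $Cq^2\le S\le M_c/C$.

| task | $S$ bits | $S$ qubits |
|---|---|---|
| Problem 1, $\delta=0$, $M_f\le S$ | $(M_c/S)/\epsilon$ | $(M_c/S)^{1/2}/\epsilon$ |
| Problem 2, $s_j=1/2$, $F\le S$ | $(M_c/S)/\epsilon^2$ | $(M_c/S)^{2/3}/\epsilon^2$ |

Two further points deserve attention.

*1. The saving in memory is exponential.* Let $\epsilon=1/8$. Suppose that one item accompanies $I_0$ in every transaction, and that every other rule $I_0\Rightarrow I_j$ has counterexample rate at least $\epsilon$. Then $O(\log^2M)$ qubits find that item from $\tilde O(\sqrt M)$ transactions. On a stream of the same length, a classical miner needs $\tilde\Omega(\sqrt M)$ bits.

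Similarly, suppose that one item has support $1/2+\epsilon$ and all others have support $1/2$. Then $O(\log^2M)$ qubits find it from $\tilde O(M^{2/3})$ transactions, whereas a classical miner needs $\tilde\Omega(M^{1/3})$ bits.

*2. The current transaction hides no memory.* In these two examples, each entry of a transaction affects a single counter, once the entry for $I_0$ has been read. Lemma 1 can therefore be applied entry by entry, and (b) still bounds the energy at intermediate times. The quantum miner can thus read the data one bit at a time. The lower bounds hold even if each transaction is presented whole.

## IV. Conclusion

We have shown that a quantum advantage for ARM does not require a database oracle. On independent classical transactions read once, quantum memory lowers the exponent of $M_c/S$ from $1$ to $1/2$ for rules of confidence $1$. It lowers the exponent to $2/3$ for frequent itemsets that stand out from a known baseline. Both exponents are optimal for free families.

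Two questions remain open. The first is whether any advantage survives when the supports of the infrequent itemsets are unknown and widely spread, since the bound of Theorem 2 becomes the classical one at $F=M_c$. The second is the optimal dependence on $\delta$, and on $M_f$ and $F$ when they exceed the memory. Our lower bounds do not cover these ranges.

## Appendix: Proof of Theorem 3

Averaging information over the candidates is standard [8,9], and the square-root bound is in the spirit of [24]. The exponent $2/3$ needs a further argument. It pairs an observable with its inverse, as in Alberti's formula for the fidelity [25].

### 1. The hard distributions

Add one qubit that records whether anything has been printed, and let $\Pi$ project onto that event. Put $K=M_c/(S+1)$. Group the transactions into $n=\lceil N/\ell\rceil$ blocks of length $\ell$. We may assume $n\le M_c$, since otherwise the bounds below hold already.

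Let $x_{t,j}\in\{0,1\}^\ell$ list the values of $y_j$ in block $t$. Because the family is free, we can make all these strings independent. Under the null distribution, each has law $P$. Under alternative $J$, the strings $x_{t,J}$ have law $Q$ instead.

For part (i), take $\ell=\lfloor1/(2\epsilon)\rfloor$, let $P=\mathrm{Ber}(\epsilon)^\ell$, and let $Q$ be concentrated on the zero string. Then $P(0)\ge1/2$.

For part (ii), take $P=\mathrm{Ber}(1/2)^\ell$, $Q=\mathrm{Ber}(1/2+\epsilon)^\ell$ and $\ell=\max\{1,\lfloor1/(C\epsilon^2\ln M_c)\rfloor\}$. By Hoeffding's inequality, the event $\mathcal E=\{2/3\le Q/P\le3/2\}$ has probability at least $1-M_c^{-2}$ under both laws. (It is certain if $\ell=1$.) Replace $Q$ by the law that equals $P$ outside $\mathcal E$ and is proportional to $Q$ on $\mathcal E$. This changes the law of the stream by $O(1/M_c)$ in total variation, and it ensures $1/2\le Q/P\le2$.

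In both cases, $z=Q/P-1$ satisfies $|z|\le1$ and $\mathbb E_Pz=0$. The miner prints something with probability at most $1/3$ under the null distribution, and with probability at least $0.65$ under each alternative.

It suffices to prove $n=\Omega(\sqrt K)$ in (i), $n=\Omega(K^{2/3})$ in (ii), and $n=\Omega(K)$ for classical miners. The theorem then follows from $N\ge(n-1)\ell$, because $K$ exceeds a large constant.

### 2. Information about one candidate

Let $i_{J,t}$ be the mutual information, under the null distribution, between $(x_{1,J},\dots,x_{t,J})$ and the memory after block $t$. Independence of the candidates, the chain rule and the Holevo bound give $\sum_Ji_{J,t}\le S+1$. Hence we can fix $J$, and drop it from the notation, so that

$$n\,i_n+\sum_{t=1}^n i_t\le2n/K. \tag{A1}$$

Average over the data of the other candidates. Block $t$ then acts on the memory as a channel $\Phi_{t,x_t}$. We absorb the initial state into the first channel, so the memory at time $0$ is one-dimensional. Write $\Phi_t^P$ and $\Phi_t^Q$ for the two averages of $\Phi_{t,x}$. Let $\rho_t(x)$ be the state given $x_1,\dots,x_t$, and put $\rho_t=\mathbb E_P\,\rho_t(x)$.

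Suppose that $Z=Z(x_1,\dots,x_t)$ satisfies $\mathbb E_Pe^{sZ}\le e^{vs^2/2}$ for all real $s$. Then every Hermitian $Y$ satisfies

$$\big|\mathrm{tr}\,Y\,\mathbb E_P[Z\rho_t(x)]\big|\le\sqrt{2v\,i_t\,\mathrm{tr}(\rho_tY^2)}. \tag{A2}$$

To see this, measure $Y$ and call the outcome $o$. By the variational formula for relative entropy, $\mathbb E[Z|o]^2$ is at most $2v$ times the relative entropy of the posterior law of $x$ from its prior. Averaging gives $\mathbb E\,\mathbb E[Z|o]^2\le2v\,I(x;o)\le2v\,i_t$. The Cauchy–Schwarz inequality now proves (A2).

### 3. The potential

Define

$$Y_n=2I-\Pi,\qquad Y_{t-1}=(\Phi_t^Q)^\dagger(Y_t),\qquad W_t=Y_t^{-1}.$$

Then $I/2\preceq W_t\preceq I$. Correctness gives $W_0\ge1/1.35>0.74$ and $\mathrm{tr}(W_n\rho_n)\le2/3$. Put

$$W_{t,x}=\Phi_{t,x}^\dagger(W_t),\qquad G_t=\mathbb E_QW_{t,x}-W_{t-1},\qquad \Delta_t=\mathbb E_PW_{t,x}-W_{t-1}.$$

By telescoping,

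$$\sum_t\mathrm{tr}(\rho_{t-1}\Delta_t)=\mathrm{tr}(W_n\rho_n)-W_0\le-0.07. \tag{A3}$$

Choi's inequality [26] states that $\Psi(W)^{-1}\preceq\Psi(W^{-1})$ for a positive unital map $\Psi$ and $W\succ0$. It implies $\mathbb E_QW_{t,x}^{-1}\preceq W_{t-1}^{-1}$. Since also $W_{t,x}^{-1}\succeq I$,

$$\begin{aligned}
\mathbb E_Q(W_{t,x}-W_{t-1})^2&\preceq\mathbb E_Q\big[(W_{t,x}-W_{t-1})W_{t,x}^{-1}(W_{t,x}-W_{t-1})\big]\\
&=\mathbb E_QW_{t,x}-2W_{t-1}+W_{t-1}\big(\mathbb E_QW_{t,x}^{-1}\big)W_{t-1}\preceq G_t .
\end{aligned}\tag{A4}$$

In particular, $h_t:=\mathrm{tr}(\rho_{t-1}G_t)\ge0$.

Let $\dot\rho_t=\mathbb E_P[z(x_t)\rho_t(x)]=(\Phi_t^Q-\Phi_t^P)(\rho_{t-1})$. Then $\mathrm{tr}(W_t\dot\rho_t)=\mathrm{tr}\,\rho_{t-1}(G_t-\Delta_t)$, so (A3) becomes

$$0.07+\sum_th_t\le\sum_t\mathrm{tr}(W_t\dot\rho_t). \tag{A5}$$

### 4. The quantum bounds

*Part (i).* Hoeffding's lemma allows $v=1$ in (A2) for $Z=z(x_t)$. By (A1), the right side of (A5) is at most $\sum_t\sqrt{2i_t}\le2n/\sqrt K$. Hence $n=\Omega(\sqrt K)$.

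*Part (ii).* Now $P\le2Q$. Operator convexity of the square and (A4) give

$$\Delta_t^2\preceq\mathbb E_P(W_{t,x}-W_{t-1})^2\preceq2G_t .$$

Set $r=\sqrt n$ and $\gamma=1-1/r$, and define

$$Z_0=0,\qquad Z_t=\gamma Z_{t-1}+z(x_t),\qquad \sigma_t=\mathbb E_P[Z_t\,\rho_t(x)].$$

Equation (A2) applies to $Z_t$ with $v=r$, because $\sum_{i\ge0}\gamma^{2i}\le r$. With $i_0=0$, it yields

$$|\mathrm{tr}(W_t\sigma_t)|\le\sqrt{2r\,i_t},\qquad |\mathrm{tr}(\Delta_t\sigma_{t-1})|\le2\sqrt{r\,i_{t-1}h_t}\le h_t+r\,i_{t-1}.$$

The definitions give $\dot\rho_t=\sigma_t-\gamma\,\Phi_t^P(\sigma_{t-1})$. Summation by parts therefore shows

$$\sum_t\mathrm{tr}(W_t\dot\rho_t)=\mathrm{tr}(W_n\sigma_n)+\frac1r\sum_{t<n}\mathrm{tr}(W_t\sigma_t)-\gamma\sum_t\mathrm{tr}(\Delta_t\sigma_{t-1}).$$

Insert this into (A5). The terms $h_t$ cancel, and (A1) leaves

$$0.07\le2\sqrt{\frac rK}+\frac{2n}{\sqrt{rK}}+\frac{2rn}K\le4\sqrt{\frac{n^{3/2}}K}+\frac{2n^{3/2}}K .$$

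Hence $n=\Omega(K^{2/3})$.

### 5. The classical bounds

Let $w_t$ be the memory content after block $t$. The strings $x_{t,j}$ are independent of each other and of $w_{t-1}$. Thus $\sum_jI(x_{t,j};w_t\,|\,w_{t-1})\le S+1$. This time choose $J$ so that $\sum_tI(x_{t,J};w_t\,|\,w_{t-1})\le n/K$. Equation (A3) holds for every $J$.

Given $w_{t-1}$, let $\pi_P$ and $\pi_Q$ be the two laws of $w_t$, and put $\chi_t^2=\sum(\pi_Q-\pi_P)^2/\pi_P$. We have $\pi_Q/\pi_P-1=\mathbb E_P[z(x_t)\,|\,w_{t-1},w_t]$. The argument for (A2) then gives $\mathbb E\chi_t^2\le2I(x_t;w_t\,|\,w_{t-1})$. By the Cauchy–Schwarz inequality,

$$\mathbb E_{\pi_P}[W_t]\;\mathbb E_{\pi_Q}[Y_t]\ge\Big(\sum\sqrt{\pi_P\pi_Q}\Big)^2\ge1-\chi_t^2 .$$

Since $\mathbb E_{\pi_Q}[Y_t]=1/W_{t-1}$, it follows that $\Delta_t\ge-\chi_t^2$. Now (A3) gives $0.07\le2n/K$, so $n=\Omega(K)$. ∎
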